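# Gradient Scheduling of Many Users That Move Within the Averaging Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized switch serves $N$ backlogged users. The users move among finitely many observable classes (locations or channel conditions) as independent Markov chains, on the time scale $1/\beta$ of the window over which their throughputs are smoothed. The goal is to maximize the long-run average utility of the smoothed throughputs. The utility is nondecreasing, concave and continuously differentiable, with at most a logarithmic singularity at zero.

We solve this control problem in the limit $N\to\infty$, $N\beta\to0$. Its value is the supremum, over the usual rate region, of an explicit concave function. A two-time-scale gradient algorithm comes arbitrarily close to this value without using the switch or mobility statistics. For a switch that serves one user at a time at a positive class-dependent rate, we also find the exact limiting throughputs of the proportional fair algorithm. That algorithm is strictly suboptimal for the logarithmic utility whenever movement changes a user's rate, and its loss can be arbitrarily large.

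*Subject classifications:* communications; queues: algorithms, optimization; stochastic control.

## 1. Introduction

We study backlogged users sharing the generalized switch of Stolyar (2005). The gradient algorithm for this model keeps the smoothed throughputs

$$X_n(t+1)=(1-\beta)X_n(t)+\beta D_n(t), \tag{1}$$

where $D_n(t)$ is the service given to user $n$ in slot $t$. In each slot it maximizes total service, weighted by current marginal utilities. The logarithmic utility gives the proportional fair (PF) algorithm. Stolyar proved that, as $\beta\to0$ with the channel law fixed, the throughputs become optimal from any initial state. Related results are due to Agrawal and Subramanian (2002) and Kushner and Whiting (2004).

In that limit all channel fluctuations average out within one window of $1/\beta$ slots. In applications, however, the window is limited by the delay that users tolerate, and shadowing and mobility can act on the same time scale. The natural criterion is then the average utility of $X_n(t)$ itself, for which the gradient algorithm is only the myopic rule. What is the best achievable value? Can it still be reached without knowing the statistics? And what does PF achieve?

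We answer these questions when there are many users and the window is long compared with their number: $N\to\infty$ and $N\beta\to0$. The switch offers service to $S$ classes and has rate region $V$. User $n$ belongs to class $\sigma_n(\tau)$, where the $\sigma_n$ are independent Markov chains and $\tau$ is time measured in windows. Its utility is $H(NX_n)$, with $H$ as in §3.

The answers are expressed through the *level process*

$$Y(\tau)=\sup_{a\ge0}e^{-a}\nu_{\sigma(\tau-a)}. \tag{2}$$

This is the smoothed throughput of a user who receives just enough service to stay at or above level $\nu_s$ while in class $s$. Each positive vector $v$ of class service rates sustains exactly one level vector $\nu$. Put $\Psi(v)=EH(Y)$.

**Property 1 (Optimal value).** The function $\Psi$ is concave, and the optimal utility over all causal schedulers converges to its supremum over $V$.

**Property 2 (Optimality without statistics).** The hindsight gradient algorithm of §5, with small parameter $\epsilon$, is asymptotically within $S\epsilon$ of this value.

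The algorithm credits each class with the *present* marginal utility of the service delivered in that class *earlier*, wherever the recipients have since moved.

**Property 3 (Behavior of PF).** Suppose one user is served at a time, at rate $R_s>0$ in class $s$. Under PF, for an explicit constant $\ell$,

$$NX_n\approx \ell\,\sup_{a\ge0}e^{-a}R_{\sigma_n(\tau-a)}.$$

PF is asymptotically optimal for $H=\log$ if and only if movement never changes a user's rate.

We now discuss earlier work. Viswanath et al. (2002) pointed out that the latency time scale limits multiuser diversity. Their many-user throughput limit, and its extension by Senst et al. (2004), are for an infinite window. Zhang and Liew (2008) formulated the finite-window problem, with a sliding window, and studied mainly a myopic rule for it. Bang et al. (2008) and Margolies et al. (2016) showed by simulation and measurement that predictions can improve on PF. Neely (2019) studied adaptation after a change of channel law. To our knowledge, Properties 1–3 are new.

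Our problem is related to restless bandits. There, many-user optimality of index policies usually needs an attraction or recurrence hypothesis (Weber and Weiss 1990, Ouyang et al. 2016), and the policies of Hong et al. (2023), which avoid the attractor hypothesis, use the model. Here the attraction is proved and the algorithm is model-free.

Several ingredients come from elsewhere. Utility of exponentially smoothed consumption is the preference model of Hindy, Huang and Kreps (1992). For a single consumer facing given prices, running maxima of the form (2), and the marginal value argument of Lemma 2, go back to Bank and Riedel (2001) and Bank and El Karoui (2004). He et al. (2023) treat mean-field games of this kind. Adjusting the weights of a proportionally fair allocation is an idea of Kelly (1997), and our credit variables are eligibility traces in the sense of Sutton (1988). Lemma 4 is a variant of Stolyar's attraction theorem.

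Sections 2–5 give the notation, model, optimization problem and algorithm. The results are stated in §6. Section 7 proves the upper bound. Section 8 contains the key attraction lemma, which is applied to the new algorithm in §9 and to PF in §10. We conclude in §11.

## 2. Notation

Vector inequalities are componentwise. For user-indexed quantities, $\langle f\rangle=N^{-1}\sum_n f_n$. The increment of a nondecreasing process $A$ over $(u,\tau]$ is $A(u,\tau]$. Constants $C$ do not depend on $N$ or on time, and $o(1)$ denotes a deterministic bound that vanishes as $N\to\infty$. The numbers $\nu_{\min}>0$ and $\nu_{\max}$ bound the components of the level vectors under discussion.

## 3. The Model

**The switch.** The switch state $m(t)$ is a finite irreducible Markov chain with stationary law $\pi$. In state $m$ a decision $k$ is taken from a finite set $K(m)$. It offers service $\mu^m_s(k)\in[0,\bar\mu]$ to class $s\in\{1,\dots,S\}$. Every class gets positive service from some decision. Write $\mu(t)=\mu^{m(t)}(k(t))$. The rate region is

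$$V=\Big\{\sum_m\pi_m u^m:\ u^m\in\operatorname{conv}\{\mu^m(k):k\in K(m)\}\Big\}.$$

**The users.** Let $(\sigma(\tau),\tau\in\mathbb R)$ be a stationary, right-continuous Markov chain on the classes, with generator $(q_{rs})$ and marginal law $\rho>0$. It may be reducible, so several user types are allowed. Put $\bar q=\max_s|q_{ss}|$. The chains $\sigma_1,\dots,\sigma_N$ are independent copies of $\sigma$, independent of the switch.

Put $\delta=-\log(1-\beta)$. The class of user $n$ in slot $t$ is $\sigma_n(\delta t)$.

**Schedulers.** In each slot a causal scheduler chooses $k(t)$ and amounts $D_n(t)\ge0$, whose sum over the users in class $s$ is at most $\mu_s(t)$. It may use the past and present of the system, the statistics, and independent randomization. The initial values in (1) are deterministic, with $X_n(0)>0$ and $\sum_nX_n(0)\le S\bar\mu$. The last bound then holds at all times.

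**The criterion.** The utility $H:(0,\infty)\to\mathbb R$ is nondecreasing, concave and continuously differentiable, with

$$H'(y)\le C_H(1+1/y). \tag{3}$$

Examples are $\log y$, $\log(1+y)$, and $y^a$ with $0<a\le1$. Let

$$J^N(t)=E\langle H(NX(t))\rangle,$$

and let $\underline J^N$ and $\overline J^N$ be the lower and upper limits of its time averages.

Throughout, the switch, the law of $\sigma$, and $H$ are fixed, while

$$N\to\infty,\qquad \beta=\beta_N,\qquad N\beta\to0. \tag{4}$$

Initial states may depend on $N$ arbitrarily, within the stated bounds.

## 4. Level Processes and the Optimization Problem

For $\nu\ge0$, define $Y=Y^\nu$ by (2). The pair $(\sigma,Y)$ is stationary and Markov, $Y\ge\nu_\sigma$, and

$$dY=-Y\,d\tau+dU.$$

The *top-up process* $U$ has density $\nu_\sigma$ while $Y=\nu_\sigma$, and an atom $(\nu_s-Y(\tau-))^+$ when $\sigma$ enters class $s$. Thus $U$ charges only times at which $Y=\nu_\sigma$. Its mean rate in class $s$ is

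$$d_s(\nu)=\nu_sP(\sigma=s,\,Y=\nu_s)+\sum_{r\ne s}q_{rs}E[(\nu_s-Y)^+;\ \sigma=r]. \tag{5}$$

The stationary process $Y1\{\sigma=s\}$ has zero mean drift, so also

$$d_s(\nu)=E[Y(1\{\sigma=s\}-q_{\sigma s})],\qquad \sum_sd_s(\nu)=EY. \tag{6}$$

Arbitrarily long sojourns have positive probability. Hence $d(\nu)>0$ when $\nu>0$.

**Lemma 1.** *For each $v>0$, the equation $d(\nu)=v$ has a unique solution $\nu(v)$. It is positive and continuous in $v$.*

**Proof.** By (6), $d$ is continuous and homogeneous of degree one. By (5),

$$\nu\le\nu',\quad \nu_s=\nu'_s\quad\Longrightarrow\quad d_s(\nu)\ge d_s(\nu'). \tag{7}$$

The set $\{\nu\ge0:d(\nu)\le v\}$ contains $0$. It is compact, since on it $\rho_s\nu_s\le EY\le\sum_r v_r$. Maximize $\sum_s\nu_s$ over this set. If $d_s(\nu)<v_s$ at the maximizer, then by (7) and continuity we could raise $\nu_s$. Hence $d(\nu)=v$. Every solution is positive by (5).

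For positive $\nu,\nu'$, let $\kappa=\max_s\nu_s/\nu'_s$. At a maximizing index, (7) gives $d_s(\nu)\ge\kappa d_s(\nu')$. Therefore

$$\max_s\frac{\nu_s}{\nu_s'}\le\max_s\frac{d_s(\nu)}{d_s(\nu')},$$

which gives uniqueness and continuity. □

For $v>0$ and $\nu=\nu(v)$, define

$$\Psi(v)=EH(Y),\qquad p_s(v)=E\Big[\int_0^\infty e^{-a}H'(Y(a))\,da\ \Big|\ \sigma(0)=s,\ Y(0)=\nu_s\Big].$$

Both are continuous in $v$. The limiting optimization problem is

$$\Psi^*=\sup\{\Psi(v):v\in V,\ v>0\}. \tag{8}$$

If users do not move, then $\Psi(v)=\sum_s\rho_sH(v_s/\rho_s)$, and (8) is Stolyar's problem with an additive utility.

## 5. The Hindsight Gradient Algorithm

The algorithm has parameters $\epsilon,\gamma\in(0,1]$. It maintains:

- $Z_{ns}$, the part of $X_n$ that user $n$ received while in class $s$;
- $\bar X_s$, the smoothed service offered to class $s$;
- $B_s$, a slowly varying class weight.

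**Algorithm.** In slot $t$, choose

$$k(t)\in\arg\max_{k\in K(m(t))}\ \sum_s\frac{B_s(t)\,\mu_s^{m(t)}(k)}{\max\{\bar X_s(t),\epsilon^2\}}.$$

In each occupied class, give all the offered service to a user with the smallest $X_n(t)$. Then update (1) and

$$\begin{aligned}
Z_{ns}(t+1)&=(1-\beta)Z_{ns}(t)+\beta D_n(t)1\{\sigma_n(\delta t)=s\},\\
\bar X_s(t+1)&=(1-\beta)\bar X_s(t)+\beta\mu_s(t),\\
W_s(t)&=\sum_nZ_{ns}(t+1)\,H'(NX_n(t+1)),\\
B_s(t+1)&=(1-\gamma\beta)B_s(t)+\gamma\beta\,(\epsilon+W_s(t)).
\end{aligned}$$

An initial state is *admissible* if $Z_{ns}\ge0$, $\sum_sZ_{ns}=X_n>0$, $\sum_nZ_{ns}\le\bar X_s\le\bar\mu$, and $\epsilon\le B_s\le1$.

The algorithm does not use $\pi$, $\rho$ or $q$. For $H=\log$, the credit $W_s$ is the average fraction of a user's throughput that came from class $s$.

## 6. Main Results

The assumptions of §3, including (4), are in force.

**Theorem 1.** (i) *The function $\Psi$ is concave and continuously differentiable on $(0,\infty)^S$, with $\nabla\Psi=p$.*

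(ii) *Every sequence of causal schedulers satisfies $\limsup_N\overline J^N\le\Psi^*$.*

By (6) and Jensen's inequality, $\Psi$ is bounded above on the positive part of $V$. So, by (i), the function

$$\Psi_\epsilon(v)=\Psi(v)+\epsilon\sum_s\log v_s$$

has a unique maximizer $v^\epsilon>0$ in $V$.

**Theorem 2.** *There is $\epsilon_0>0$, depending only on the switch and $C_H$, with the following property. Run the hindsight gradient algorithm with fixed $\epsilon\le\epsilon_0$, with $\gamma=\gamma_N\to0$, and from any admissible initial states. Then*

$$\lim_N\underline J^N=\lim_N\overline J^N=\Psi(v^\epsilon)\ge\Psi^*-S\epsilon. \tag{9}$$

*Moreover, let $Y_n$ be the level process of user $n$ with levels $\nu(v^\epsilon)$. Whenever $\gamma\beta t_N\to\infty$,*

$$E\langle|NX(t_N)-Y(\delta t_N)|\rangle\to0. \tag{10}$$

**Corollary 1.** *The optimal long-run utility over causal schedulers converges to $\Psi^*$.*

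For the last theorem, the switch has one state and $S$ decisions. Decision $s$ serves only class $s$, at rate $R_s>0$. PF serves a user maximizing $R_{\sigma_n(\delta t)}/X_n(t)$. Put

$$\ell=\Big(\sum_s\frac{d_s(R)}{R_s}\Big)^{-1},\qquad v^{PF}=d(\ell R).$$

**Theorem 3.** *Consider PF on this switch, and let $Y_n$ have levels $\ell R$.*

(i) *We have*

$$\lim_{N\to\infty}\ \limsup_{L\to\infty}\frac1L\sum_{t<L}E\langle|NX(t)-Y(\delta t)|\rangle=0.$$

*In particular, the mean total throughput tends to $\ell\,E\sup_{a\ge0}e^{-a}R_{\sigma(-a)}$.*

(ii) *For $H=\log$, both $\underline J^N$ and $\overline J^N$ tend to $\Psi(v^{PF})$. This equals $\Psi^*$ if and only if $R$ is constant on each communicating set of $\sigma$.*

(iii) *For $H=\log$, the gap $\Psi^*-\Psi(v^{PF})$ is unbounded over models with two classes.*

For $H=\log$ we have $\Psi(cv)=\Psi(v)+\log c$. So the exponential of the gap is the factor by which all rates must be raised for PF to match the optimum.

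## 7. Scaled Processes and Proof of Theorem 1

For $\tau\in[\delta t,\delta(t+1))$, put

$$(y_n,z_{ns},x_s)(\tau)=e^{-(\tau-\delta t)}\,(NX_n,NZ_{ns},\bar X_s)(t+1),\qquad b(\tau)=B(t),\quad w(\tau)=W(t).$$

Set $y_n(0-)=N(1-\beta)X_n(0)$. Because $e^{-\delta}=1-\beta$, we have exactly

$$dy_n=-y_n\,d\tau+dF_n,\qquad dx_s=-x_s\,d\tau+dA_s. \tag{11}$$

Here $F_n$ and $A_s$ consist of atoms $N\beta D_n(t)$ and $\beta\mu_s(t)$ at the times $\delta t$. The processes $y_n,F_n,A_s$ are defined for every scheduler. Let $\mathcal F_\tau$ be the history of the system, including the entire past of the class paths. Each $\sigma_n$ is Markov for this filtration.

For a level process, define its class components

$$Y^{(s)}(\tau)=\int_{(-\infty,\tau]}e^{u-\tau}1\{\sigma(u)=s\}\,dU(u),\qquad Y=\sum_sY^{(s)}.$$

**Lemma 2.** *Fix $v>0$, and let $Y$ have levels $\nu(v)$. Then*

$$E[Y^{(s)}H'(Y)]=v_sp_s(v). \tag{12}$$

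*If $y>0$ satisfies $dy=-y\,d\tau+dF$, with $F$ adapted and nondecreasing, then*

$$E\int_0^TH(y)\,d\tau\le T(\Psi(v)-p(v)\cdot v)+\sum_sp_s(v)\,E\int_{[0,T]}1\{\sigma=s\}\,dF+C\,Ey(0-). \tag{13}$$

**Proof.** Put $\Lambda(u)=\int_0^\infty e^{-a}H'(Y(u+a))\,da$, which is bounded. By the strong Markov property, its optional projection has the form $\lambda(\sigma(u),Y(u))$. Future values of $Y$ are nondecreasing in $Y(u)$, and $H'$ is nonincreasing. Hence

$$\lambda(\sigma,Y)\le p_\sigma(v),\quad\text{with equality when }Y=\nu_\sigma. \tag{14}$$

By Fubini's theorem and the equality case of (14),

$$E\int_0^TY^{(s)}H'(Y)\,d\tau=E\int_{(0,T]}1\{\sigma=s\}\Lambda\,dU+O(1)=Tv_sp_s(v)+O(1).$$

Stationarity gives (12). Summing over $s$ gives $E[YH'(Y)]=p(v)\cdot v$.

Next, $H(y)\le H(Y)-YH'(Y)+yH'(Y)$, and

$$\int_0^TyH'(Y)\,d\tau\le Cy(0-)+\int_{[0,T]}\Lambda\,dF.$$

Take expectations and use (14). □

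**Proof of Theorem 1.** In (13), let $y$ be the level process for another vector $v'>0$. Dividing by $T\to\infty$ gives

$$\Psi(v')\le\Psi(v)+p(v)\cdot(v'-v).$$

Thus $\Psi$ is concave and has a continuous supergradient $p$. This proves (i).

The first-order condition at $v^\epsilon$ yields

$$p(v^\epsilon)\cdot(u-v^\epsilon)\le\epsilon\sum_s(1-u_s/v^\epsilon_s)\le S\epsilon,\qquad u\in V. \tag{15}$$

In particular, $\Psi(v^\epsilon)\ge\Psi^*-S\epsilon$.

Apply (13), with $v=v^\epsilon$, to $e^\delta y_n$. This process is at least $NX_n(t+1)$ throughout slot $t$. Average over $n$. All limit points of the time averages of $E\mu(t)$ lie in $V$, so

$$\overline J^N\le\Psi(v^\epsilon)+\max_{u\in V}\ p(v^\epsilon)\cdot\Big(\frac{e^\delta\beta}{\delta}\,u-v^\epsilon\Big)\le\Psi^*+S\epsilon+o(1).$$

Let $N\to\infty$, and then $\epsilon\to0$. □

## 8. Attraction to the Level Processes

Call a random quantity $\xi^N(\tau)$ *negligible* if $E|\xi^N(\tau_N)|\to0$ for every sequence $\tau_N\to\infty$. Equivalently, $\sup_{\tau\ge\tau_N}E|\xi^N(\tau)|\to0$ for every such sequence.

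Call an adapted level vector $\nu(\tau)=\nu^N(\tau)$ *slow* if it stays in a fixed compact subset of $(0,\infty)^S$ and its oscillation on intervals of any fixed length is $o(1)$. For slow levels, write $Y_n(\tau)=Y_n^{\nu(\tau)}(\tau)$. We use three elementary facts.

*Freezing.* The process $Y^\nu$ is Lipschitz in $\nu$. On $[\tau-T,\tau]$ we may therefore replace $\nu(\cdot)$ by $\nu(\tau-T)$, changing each $Y_n$ by $o(1)$.

*Counting moves.* For nonnegative adapted $g$ with right-continuous paths and left limits, and any interval $I$,

$$E\sum_{u\in I:\ \sigma_n\text{ jumps at }u}g(u-)\le\bar q\,E\int_Ig(u)\,du. \tag{16}$$

*Uniform law of large numbers.* Suppose an integrable functional of one class path is Lipschitz in $\nu$, with an integrable constant. A finite-net argument shows that its user average converges in mean, uniformly over compact sets of $\nu$. Random levels may therefore be substituted.

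We allow several classes to share a server. Partition the classes into *pools* and fix costs $c_s>0$. For a pool $P$, put

$$A_P=\sum_{s\in P}c_sA_s,\qquad d_P=\sum_{s\in P}c_sd_s.$$

**Lemma 3.** *Let $\nu(\tau)$ be slow. Suppose that, for every pool $P$:*

(a) *whenever $P$ is occupied at a slot time $\tau$, all service offered to $P$ goes to one of its users that minimizes $y_n(\tau-)/\nu_{\sigma_n(\tau)}(\tau)$;*

(b) *for every $T$, the quantity $\sup_{\tau-T\le u\le\tau}|A_P(u,\tau]-(\tau-u)\,d_P(\nu(\tau))|$ is negligible.*

*Then $\langle(Y-y)^+\rangle$ is negligible.*

The idea is to raise the guaranteed fraction of $Y$ in steps. Once users have a fraction $\theta<1$, the shortfall from a slightly higher target behaves as a queue with load below one.

**Proof.** Suppose $\langle g\rangle$ is negligible, where $g_n=(\theta Y_n-y_n)^+$ and $0\le\theta<1$. This holds for $\theta=0$. We prove the same for $\theta'=\theta+\eta$, where $\eta=\kappa(1-\theta)$ and $\kappa\in(0,1)$ does not depend on $\theta$. Iteration drives $\theta$ to $1$. The lemma then follows from $(Y_n-y_n)^+\le g_n+(1-\theta)\nu_{\max}$.

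Freeze the levels on $[\tau-T,\tau]$, and put

$$h_n=(\theta'\nu_{\sigma_n}-y_n)^+,\qquad Q=\langle 1\{\sigma\in P\}\,c_\sigma h\rangle\le C_1.$$

*Step 1: input to $Q$.* When user $n$ enters class $s\in P$ at time $u$, its new shortfall is at most

$$(\theta'\nu_s-\theta Y_n(u-))^++g_n(u-). \tag{17}$$

Between moves and services, its shortfall grows at rate

$$y_n1\{y_n<\theta'\nu_s\}\le\theta'\nu_s\chi_n+\frac{g_n}{\eta},\qquad \chi_n=\min\Big\{1,\ \frac{(\theta+3\eta-\theta Y_n/\nu_s)^+}{\eta}\Big\}. \tag{18}$$

Indeed, if $\chi_n<1$ and $y_n<\theta'\nu_s$, then $g_n>\eta\nu_s$.

By (16) and the induction hypothesis, the terms containing $g_n$ contribute a negligible total over the window. The other terms depend only on $\nu$ and the class paths. We bound their mean for fixed $\nu$.

During one sojourn in $s$, the process $Y$ spends time at most $3\eta/\theta$ in the band $\nu_s<Y<(1+3\eta/\theta)\nu_s$. The stationary probability of being in class $s$ and in this band is thus at most $\min\{1,3\bar q\eta/\theta\}$, read as $1$ when $\theta=0$. Also,

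$$\theta'\min\{1,3\bar q\eta/\theta\}\le(1+3\bar q)\eta,\qquad (\theta'\nu_s-\theta Y)^+\le\theta(\nu_s-Y)^++\eta\nu_s.$$

Comparison with (5) shows that the first terms in (17) and (18) feed $Q$ at mean rate at most $\theta d_P(\nu)+C\eta$, with $C$ independent of $\theta$ and $\eta$. Since $d_P$ is bounded away from zero, a small fixed $\kappa$ makes this rate at most $d_P(\nu)-\eta$.

These terms are Lipschitz in $\nu$, so the uniform law of large numbers applies to their input over $(u,\tau]$. It holds uniformly in $u$ as well, because the input is monotone in $u$ and its mean is linear. With (b), the total input $I$ satisfies

$$I(u,\tau]-A_P(u,\tau]\le-\eta(\tau-u)+\text{a negligible term}, \tag{19}$$

simultaneously for all $u\in[\tau-T,\tau]$.

*Step 2: $Q$ is negligible.* A slot reduces $Q$ by the full atom of $A_P$, unless the pool is empty or the served user ends above its target $\theta'\nu_{\sigma_n}$. In the latter case that user started no more than $N\beta\bar\mu$ below its target. By (a), either exception leaves $Q=o(1)$.

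Choose $T=C_1/\eta$. Let $u$ be the last exceptional slot time in $(\tau-T,\tau]$, or $u=\tau-T$ if there is none. Then

$$Q(\tau)\le Q(u)+I(u,\tau]-A_P(u,\tau].$$

In both cases (19) bounds $Q(\tau)$ by a negligible quantity. Summing over the pools shows that $\langle h\rangle$ is negligible.

*Step 3: earlier targets.* Take a new window, of length greater than $\log(\nu_{\max}/\nu_{\min})$, and freeze the levels there. The supremum in (2) is realized either at $\tau$ or at the end of an earlier sojourn in this window. Since $y_n(\tau)\ge e^{u-\tau}y_n(u-)$,

$$(\theta'Y_n(\tau)-y_n(\tau))^+\le h_n(\tau)+\sum_{\text{moves }u\text{ in the window}}h_n(u-).$$

By (16), the user average of the right side is negligible. □

## 9. Proof of Theorem 2

### 9.1. Class service rates

By (3), $W_s\le C_H(1+S\bar\mu)$. Hence $b(\tau)$ stays in

$$\mathcal B=[\epsilon,\bar B]^S,\qquad \bar B=1+C_H(1+S\bar\mu).$$

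For $b\in\mathcal B$, let $v(b)$ maximize $\sum_sb_s\log v_s$ over $V$. It is characterized by

$$\sum_sb_s\Big(\frac{u_s}{v_s(b)}-1\Big)\le0,\qquad u\in V. \tag{20}$$

Put $u_0=\min_s\max_{u\in V}u_s>0$ and $\epsilon_0=\min\{1,u_0/(2S\bar B)\}$. For $\epsilon\le\epsilon_0$, (20) gives

$$v_s(b)\ge \epsilon u_0/(S\bar B)\ge2\epsilon^2. \tag{21}$$

Let $\zeta(b)=\log v(b)$, componentwise, and let $\omega=\zeta(b')-\zeta(b)$. Add (20) for $b$, with $u=v(b')$, to (20) for $b'$, with $u=v(b)$. This gives

$$(b'-b)\cdot\omega\ge\sum_s\big[b_s(e^{\omega_s}-1-\omega_s)+b'_s(e^{-\omega_s}-1+\omega_s)\big]\ge\epsilon\|\omega\|^2. \tag{22}$$

In particular, $\zeta$ is Lipschitz. Since $b$ moves at speed $O(\gamma)$, the levels $\nu(\tau)=\nu(v(b(\tau)))$ are slow.

Define

$$\Omega(\tau,T)=\max_m\ \sup_{\tau-T\le u\le\tau}\ \beta\,\Big|\sum_{\tau-T<\delta t\le u}(1\{m(t)=m\}-\pi_m)\Big|.$$

For fixed $T$, the ergodic theorem gives $\Omega(\tau,T)\to0$ in probability, uniformly in $\tau$ and in the switch state at time $\tau-T$.

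**Lemma 4.** *For all $\eta,L>0$ there are $T>L$ and $\eta'>0$ such that, for large $N$ and all $\tau\ge T$,*

$$\Omega(\tau,T)\le\eta'\quad\Longrightarrow\quad\sup_{\tau-L\le u\le\tau}\|x(u)-v(b(\tau))\|\le\eta.$$

**Proof.** The argument is pathwise. Fix $b=b(\tau)$, and write $v=v(b)=\sum_m\pi_mu^m$ as in the definition of $V$. Let $G(x)$ be $\sum_sb_s\log x_s$, with each logarithm replaced below $\epsilon^2$ by its tangent at $\epsilon^2$. Then $G$ is concave with a Lipschitz gradient. By (21), $v$ is its unique maximizer on $V$.

The weights used during $[\tau-T,\tau]$ differ from $b$ by $o(1)$. So the scheduling rule gives $\nabla G(\bar X(t))\cdot(\mu(t)-u^{m(t)})\ge-o(1)$. For $\Delta(t)=G(v)-G(\bar X(t))$, Taylor's formula and concavity now give

$$\Delta(t+1)\le(1-\beta)\Delta(t)+\beta\sum_m(\pi_m-1\{m(t)=m\})\,\nabla G(\bar X(t))\cdot u^m+\beta\,o(1).$$

Iterate and sum by parts, using that $\nabla G(\bar X(t))$ has increments $O(\beta)$. Throughout the last $L$ time units,

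$$\Delta\le C(e^{L-T}+\Omega)+o(1).$$

The distance from $\bar X$ to $V$ obeys the same bound, because the exponentially weighted frequencies of the switch states are that close to $\pi$. By compactness and uniqueness of the maximizer, small values of both quantities force $\bar X$ to be close to $v(b)$, uniformly in $b\in\mathcal B$. Finally, $x$ and $\bar X$ differ by $O(\beta)$. □

### 9.2. The credits estimate the gradient of $\Psi$

**Lemma 5.** *With $v=v(b(\tau))$, the quantities $\langle|y-Y|\rangle$ and $w_s-v_sp_s(v)$ are negligible.*

**Proof.** By (11),

$$A_s(u,\tau]=x_s(\tau)-x_s(u)+\int_u^\tau x_s. \tag{23}$$

Lemma 4 thus verifies hypothesis (b) of Lemma 3, with each class forming its own pool. Hypothesis (a) is the rule of the algorithm. So $\langle(Y-y)^+\rangle$ is negligible.

We have $\langle y\rangle\le\sum_sx_s$. Both $\sum_sx_s$ and $\langle Y\rangle$ differ negligibly from $\sum_sv_s$, the latter by (6) and the uniform law of large numbers. The first claim follows from $|y-Y|=y-Y+2(Y-y)^+$.

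Now freeze the levels on $[\tau-T,\tau]$, and put $f_n=y_n-Y_n$. Then

$$d\big(e^u(z_{ns}-Y_n^{(s)})\big)=1\{\sigma_n=s\}\,d(e^uf_n).$$

Integrating over the sojourns in $s$ gives

$$|z_{ns}-Y_n^{(s)}|(\tau)\le2e^{-T}(y_n+Y_n)(\tau-T)+|f_n(\tau)|+\sum_{\text{moves }u\in(\tau-T,\tau]}|f_n(u-)|.$$

The same integration, applied to two level processes, shows that $Y^{(s)}(\tau)$ is Lipschitz in $\nu$ with the integrable constant $1+\sum_{\text{moves }u\le\tau}e^{u-\tau}$. So freezing is harmless here too. Using (16), and then letting $T\to\infty$, we find that $\langle|z_{\cdot s}-Y^{(s)}|\rangle$ is negligible.

The function $H'$ is bounded and uniformly continuous on $[\nu_{\min}/2,\infty)$. Users with $y_n<\nu_{\min}/2$ form a negligible fraction, and for them $z_{ns}H'(y_n)\le y_nH'(y_n)\le C$ by (3). Hence

$$\langle z_{\cdot s}H'(y)\rangle-\langle Y^{(s)}H'(Y)\rangle$$

is negligible. At slot times the first term is $w_s$. The second differs negligibly from $v_sp_s(v)$, by (12) and the uniform law of large numbers. □

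### 9.3. Convergence of the weights

Put $\phi_s(v)=\epsilon+v_sp_s(v)=v_s\,\partial_s\Psi_\epsilon(v)$. In the slow time $a=\gamma\beta t$, consider

$$\dot b=\phi(v(b))-b. \tag{24}$$

**Lemma 6.** *For every $\eta>0$ there is $a_0$ such that every solution of (24) in $\mathcal B$ on $[0,a_0]$ satisfies $\Psi_\epsilon(v(b(a_0)))\ge\Psi_\epsilon(v^\epsilon)-\eta$.*

**Proof.** Along a solution, $\zeta=\zeta(b(a))$ is Lipschitz. The function $a'\mapsto b(a)\cdot\zeta(b(a'))$ is maximal at $a'=a$, so $b\cdot\dot\zeta=0$ almost everywhere. By (22),

$$\frac d{da}\Psi_\epsilon(v(b))=(\dot b+b)\cdot\dot\zeta\ge\epsilon\|\dot\zeta\|^2. \tag{25}$$

Suppose the lemma fails. By (25) and the Arzelà–Ascoli theorem, some solution on $[0,\infty)$ has $\Psi_\epsilon\le\Psi_\epsilon(v^\epsilon)-\eta$ throughout. For this solution $\int_0^\infty\|\dot\zeta\|^2<\infty$. A limit of its time shifts is therefore a solution along which $v(b)$ equals a constant $v\ne v^\epsilon$.

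On that solution $b\to\phi(v)$, so $v=v(\phi(v))$. Now (20) says that $\nabla\Psi_\epsilon(v)\cdot(u-v)\le0$ for all $u\in V$. Thus $v=v^\epsilon$, a contradiction. □

Let $\gamma\beta t_N\to\infty$. Interpolate $B$ linearly over the last $a_0$ units of slow time before $t_N$. These paths are bounded and uniformly Lipschitz. By Lemma 5, their error in the integral form of (24) tends to zero in mean. Every weak limit therefore solves (24).

Lemma 6, with $\eta$ arbitrary, gives $v(B(t_N))\to v^\epsilon$ in probability. Combine this with Lemma 5, continuity of $\nu(\cdot)$, and the bound $\langle N|X(t+1)-X(t)|\rangle\le2\beta S\bar\mu$. This proves (10).

### 9.4. Convergence of the utility

It remains to control the singularity of $H$ at zero.

**Lemma 7.** *There are $\alpha>0$ and $C$ such that $\limsup_{\tau\to\infty}Ey_n(\tau)^{-\alpha}\le C$ for all large $N$ and all $n$.*

**Proof.** Apply Lemma 4 with $L=1$ and $\eta=\epsilon^2/3$. On $\{\Omega(\tau,T)\le\eta'\}$, (21) and (23) give $A_s(\tau-1,\tau]\ge\epsilon^2$ for every $s$. Given $\mathcal F_{\tau-T}$, with probability at least $e^{-\bar q}/2$, this event occurs and user $n$ stays in one class $s$ during $[\tau-1,\tau]$.

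Suppose both occur and $y_n(\tau)<y_0:=\epsilon^2/10$. Then $y_n<ey_0$ throughout that interval. So each user served in class $s$ during the interval has throughput at most $y_1=ey_0+N\beta\bar\mu$ just after the service.

The part of a user's throughput due to these services thus never exceeds $y_1$. It decays at unit rate, so each user receives at most $2y_1$ from them. Averaging over users gives $\epsilon^2\le2y_1$, which is false for large $N$.

Hence $P(y_n(\tau)<y_0\mid\mathcal F_{\tau-T})\le1-e^{-\bar q}/2$. Since $y_n(\tau)\ge e^{-T}y_n(\tau-T)$,

$$Ey_n(\tau)^{-\alpha}\le y_0^{-\alpha}+(1-e^{-\bar q}/2)\,e^{\alpha T}\,Ey_n(\tau-T)^{-\alpha}.$$

Choose $\alpha$ so that the last coefficient is below one, and iterate. □

By (3), $H(y)\ge-C-C_H\log^+(1/y)$. Also $H(y)\le H(Y)+C|y-Y|$. So (10) and Lemma 7 give $J^N(t_N)\to\Psi(v^\epsilon)$ whenever $t_N$ grows fast enough. Such $t_N$ can be chosen with $J^N(t_N)$ within $1/N$ of $\liminf_tJ^N(t)$, or of $\limsup_tJ^N(t)$. This proves the limits in (9). The inequality in (9) was obtained from (15). □

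## 10. Proof of Theorem 3

**Part (i).** Apply Lemma 3 with one pool, costs $c_s=1/R_s$, and constant levels $\nu=\ell R$. Hypothesis (a) is the PF rule. Hypothesis (b) holds because $d_P(\nu)=1$ and $A_P$ gains $\beta$ in each slot. Thus $\langle(Y-y)^+\rangle$ is negligible.

For the opposite bound, put $\xi_n=y_n/Y_n$ and $d\Gamma_n=dU_n/Y_n$. Then

$$d\xi_n=\frac{dF_n}{Y_n}-\xi_n(\tau-)\,d\Gamma_n.$$

The mean rate of $\Gamma_n$ is $\sum_sd_s(\nu)/\nu_s=1/\ell$. Since $Y_n\ge\ell R_{\sigma_n}$, each slot contributes at most $\beta/\ell\le\delta/\ell$ to $\langle dF/Y\rangle$. As $\xi_n\ge0$, it follows that

$$E\Big\langle\int_0^T(\xi(u-)-1)\,d\Gamma(u)\Big\rangle\le C\quad\text{for all }T.$$

The measure $d\Gamma_n$ has density at most one, and atoms of size at most one at the moves of $\sigma_n$. By (16) and the bound already proved, the contribution of $(1-\xi)^+$ has long-run average $o(1)$. Hence

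$$\limsup_{T\to\infty}\frac1T\,E\Big\langle\int_0^T(\xi(u-)-1)^+\,d\Gamma(u)\Big\rangle=o(1). \tag{26}$$

Fix a user and a time $\tau$. For $u\ge\tau$, put $\Theta(u)=e^{\tau-u}Y(\tau)/Y(u)$. Then $\Theta(\tau)=1$ and $d\Theta=-\Theta(u-)\,d\Gamma$, so $d\Gamma\ge-d\Theta$. Also $\xi(u)\ge\xi(\tau)\Theta(u)$, and $\Theta(\tau+L)\le1/2$ for $L=\log(2\nu_{\max}/\nu_{\min})$. Therefore

$$\int_{(\tau,\tau+L]}(\xi(u-)-1)^+\,d\Gamma(u)\ge f(\xi(\tau)),\qquad f(\xi):=\int_{1/2}^1(a\xi-1)^+\,da.$$

The function $f$ is convex, vanishes on $[0,1]$, and is positive beyond $1$. So $(\xi-1)^+\le\eta+C_\eta f(\xi)$ for every $\eta>0$. Integrating over $\tau$ and using (26), we see that the long-run average of $E\langle(y-Y)^+\rangle$ tends to zero.

Passing to slot times costs $O(\beta)$. The throughput formula follows because $X_n$ and $D_n$ have the same long-run averages.

**Part (ii).** Suppose $y_n(\tau)<y_0$ with $\tau\ge1$. Every user served during $(\tau-1,\tau]$ then had throughput at most $ey_0\max_sR_s/\min_sR_s$ before service. Total service in this interval is at least $\min_sR_s-o(1)$. The counting argument of Lemma 7 excludes this for small fixed $y_0$ and large $N$. So the $y_n$ are bounded away from zero after time one, and (i) gives convergence of the utility to $\Psi(v^{PF})$.

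Here $V=\{v\ge0:\sum_sv_s/R_s=1\}$ and $v^{PF}>0$. By Theorem 1(i), $v^{PF}$ is optimal exactly when $R_sp_s(v^{PF})$ is the same for all $s$.

All communicating sets are closed, because $\rho>0$. If $R$ is constant on each, then $Y$ is constant in time, and $R_sp_s=1/\ell$ for all $s$.

Otherwise, take a communicating set on which $R$ varies. Let $s$ and $r$ have its largest and smallest rates. Started from $(s,\nu_s)$, the process $Y$ never exceeds $\nu_s$, and with positive probability it spends time below it. Hence $p_s>1/\nu_s$. Likewise $p_r<1/\nu_r$. Thus

$$R_sp_s>1/\ell>R_rp_r,$$

and $v^{PF}$ is not optimal.

**Part (iii).** Take two classes with $q=q_{21}>0$, and levels with $\kappa=\nu_2/\nu_1\le1$. In class 1, $Y=\nu_1$. In class 2, $Y=\nu_1\max\{e^{-a},\kappa\}$, where the elapsed sojourn $a$ is exponential with rate $q$. So

$$d_1=\nu_1\Big(\rho_1+\frac{\rho_2q\,(1-\kappa^{1+q})}{1+q}\Big),\qquad d_2=\nu_1\rho_2\kappa^{1+q},\qquad E\log Y=\log\nu_1-\frac{\rho_2(1-\kappa^q)}q. \tag{27}$$

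Let $q_{12}=1$, $q_{21}=1/L$ and $R=(1,e^{-L})$, with $L\ge1$. For PF, $1\ge d_2/R_2=\rho_2\ell/e$, so $\ell\le2e$.

Compare the levels $\nu'=((1+L)/4,\ e^{-L}/2)$, with level process $Y'$. By (27), each class then needs at most half of the slots. Scaling $\nu'$ up gives a point of $V$, so $\Psi^*\ge E\log Y'$.

We always have $Y'/Y\ge1/(4e)$. With probability at least $1-1/e$, class 1 was visited during the last $L$ time units, and then $Y'/Y\ge(1+L)/(8e)$. Hence

$$\Psi^*-\Psi(v^{PF})\ge(1-1/e)\log\frac{1+L}2-\log(4e),$$

which tends to infinity with $L$. □

## 11. Concluding Remarks

**Why the myopic rule fails.** PF values service in class $s$ at $H'(\nu_s)$, whereas its true value is $p_s$. Service given in the best class keeps its value after the channel worsens. Service given in the worst class loses value when the channel improves. The credits $W_s$ measure this effect from the past of the population, so no forecast is needed.

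**Size of the loss.** The loss is visible at moderate parameters. Take $R=(1,0.1)$, $q_{12}=3$ and $q_{21}=1/3$. By (27), PF has limiting geometric mean throughput $e^\Psi\approx0.321$ and total throughput about $0.49$. The feasible levels with $\kappa=1/27$ give about $0.381$ and $0.77$. Both the PF criterion and the total throughput improve.

**Scope of the results.** The results are limits under (4), without convergence rates. The weights are learned over many windows, so the switch and mobility laws must persist for that long, although individual users move within a window. The upper bound uses the Markov property of the observed classes, and the attraction lemma uses independence of the users. Utilities more singular than (3), and the behavior of the ordinary gradient algorithm when moving users are served simultaneously, are not covered.

## References

Agrawal, R., V. Subramanian. 2002. Optimality of certain channel aware scheduling policies. *Proc. 40th Allerton Conf.*

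Bang, H. J., T. Ekman, D. Gesbert. 2008. Channel predictive proportional fair scheduling. *IEEE Trans. Wireless Comm.* **7**(2).

Bank, P., N. El Karoui. 2004. A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.* **32**.

Bank, P., F. Riedel. 2001. Optimal consumption choice with intertemporal substitution. *Ann. Appl. Probab.* **11**.

He, X., X. Tan, J. Zou. 2023. A mean-field version of Bank–El Karoui's representation of stochastic processes. arXiv:2302.03300.

Hindy, A., C.-F. Huang, D. Kreps. 1992. On intertemporal preferences in continuous time: The case of certainty. *J. Math. Econom.* **21**.

Hong, Y., Q. Xie, Y. Chen, W. Wang. 2023. Restless bandits with average reward: Breaking the uniform global attractor assumption. *Proc. NeurIPS*.

Kelly, F. 1997. Charging and rate control for elastic traffic. *Eur. Trans. Telecomm.* **8**.

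Kushner, H. J., P. A. Whiting. 2004. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. Wireless Comm.* **3**(4).

Margolies, R., et al. 2016. Exploiting mobility in proportional fair cellular scheduling: Measurements and algorithms. *IEEE/ACM Trans. Networking* **24**.

Neely, M. J. 2019. Convergence and adaptation for utility optimal opportunistic scheduling. *IEEE/ACM Trans. Networking* **27**. arXiv:1710.01342.

Ouyang, W., A. Eryilmaz, N. B. Shroff. 2016. Downlink scheduling over Markovian fading channels. *IEEE/ACM Trans. Networking* **24**. arXiv:1108.3768.

Senst, A., P. Schulz-Rittich, G. Ascheid, H. Meyr. 2004. On the throughput of proportional fair scheduling with opportunistic beamforming for continuous fading states. *Proc. IEEE VTC*.

Stolyar, A. L. 2005. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Oper. Res.* **53**(1) 12–25.

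Sutton, R. S. 1988. Learning to predict by the methods of temporal differences. *Machine Learning* **3**.

Viswanath, P., D. Tse, R. Laroia. 2002. Opportunistic beamforming using dumb antennas. *IEEE Trans. Inform. Theory* **48**(6) 1277–1294.

Zhang, Y. J., S. C. Liew. 2008. Proportional fairness in multi-channel multi-rate wireless networks, Part II: The case of time-varying channels with application to OFDM systems. *IEEE Trans. Wireless Comm.* **7**. arXiv:cs/0611076.
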